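# Arithmetic of separate attention in quadratic Gaussian rational inattention tracking problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rationally inattentive agent tracks $r$ linear combinations of $n>r$ Gaussian shocks under quadratic loss, but must attend separately to each of $N\ge n$ data series. The series are exact linear functions of the shocks and are in general position. We ask by what multiple capacity must be raised to restore the first-best loss, in the limit of high capacity. With Gaussian signals the multiple is $n/r$ for every $N$. With arbitrary signals it is at least $N/(N-n+r)$, and we give a necessary and sufficient arithmetic condition on the loadings for equality. The condition holds for almost all loadings but, when $N>n$, fails on a dense set. In a price-setting problem with two independent shocks and three series, the multiple is $3/2$ when the relative weight on the shocks is irrational, strictly larger when it is rational, and $2$ when it is one.

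JEL Classification: D81, D83, E31

Keywords: Rational inattention, independence assumption, information acquisition, price setting

## 1 Introduction

A rationally inattentive agent in the sense of Sims (2003) may combine data in any way before attention is charged. When shocks are Gaussian and the loss is quadratic, Fulton (2017) shows that the agent uses this freedom to build canonical synthetic shocks, and spends nothing on those that do not enter the loss. Maćkowiak and Wiederholt (2009) remove the freedom. Their independence assumption requires a separate signal about each shock, on the ground that a firm has no source that reports its optimal price. Fulton shows that the assumption rules out the first best, and argues that the agent can do the combining internally.

This paper considers a position between the two. The agent cannot combine data before processing them, but the economy publishes more series than it has shocks. Can separate attention to many series substitute for attention to the canonical shocks?

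We measure the cost of separate attention by the multiple of capacity needed to restore the first-best loss, as capacity grows. Let there be $n$ shocks, a loss of rank $r<n$, and $N$ series in general position. If signals take the usual form of a series plus Gaussian noise, the multiple is $n/r$ and additional series do not lower it. However, the usual argument for Gaussian signals does not apply under this constraint. For arbitrary signals the multiple is at least

$$\frac{N}{N-q},$$

where $q=n-r$ counts the canonical shocks that the agent would like to ignore.

Our main result, Theorem 2, determines for every collection of series in general position whether this bound is attained. It is attained exactly when the loadings avoid a kind of arithmetic relation that we call a resonance. Almost all loadings avoid it. A single additional series therefore typically makes Gaussian signals suboptimal at high capacity, and the multiple approaches one when series are plentiful. The signals that achieve this are periodic. The agent records, in effect, the last few digits of each series, and reads them together as one reads the scales of a vernier.

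As an application, we consider price setting with two shocks. There, a resonance is an integer relation among normalized loadings. If the smallest such relation has size $H$, we show that the multiple exceeds the bound by an amount of exact order $1/\ln (2H)$. We also exhibit a resonance that eliminates the first-order gain from the additional series altogether.

The economic setting is that of Fulton (2017); see also Kőszegi and Matějka (2020) and Miao et al. (2022) for the unrestricted problem. The closest mathematical work is in information theory. Körner and Marton (1979) introduced modular encodings for computing a function of separately observed sources, and Krithivasan and Pradhan (2009) developed them for Gaussian sources. Our lower bound is a version of the cut-set bound of Dimakis et al. (2010) for repairing distributed storage. Cadambe et al. (2013) approach that bound with suitably designed codes, and Con and Tamo (2022) do so with modular signals for most two-dimensional Reed–Solomon codes over large prime fields and for certain codes of higher dimension. Attainability for almost all loadings is the real-variable counterpart of those results. For Reed–Solomon codes that meet the bound exactly, Fang et al. (2026) derive a necessary condition for linear repair involving a field of cross-ratios, and Li (2026) shows how to linearize nonlinear repair. Those arguments concern finite fields and exact equality.

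Our construction borrows interference alignment from Cadambe and Jafar (2008), Motahari et al. (2014) and Stotz and Bölcskei (2016). In interference channels, Etkin and Ordentlich (2009) discovered a loss at rational coefficients, and Wu et al. (2015) bounded such losses using entropy inequalities with logarithmic constants. Gül et al. (2020) gave an algebraic condition that is sufficient for all channel matrices and necessary for almost all. We follow them in using entropy inequalities to pass from given coefficients to polynomials in them. To our knowledge, Theorems 2 to 4 are new. In particular, our condition has no exceptional set within general position, covers losses of every rank $r<n$, and is necessary even for randomized nonlinear signals that only approach the bound.

## 2 Problem

The target is $\alpha\sim N(a_-,P_-)$, with $P_-$ a positive definite $n\times n$ matrix. The loss from an action $a_+$ is $E[(\alpha-a_+)'W(\alpha-a_+)]$, where $W$ is positive semidefinite with rank $r$ and $1\le r<n$. We set $q=n-r$ and measure information in nats.

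By Lemma 2 of Fulton (2017), there is a matrix $S$ with $P_-^{-1}=S'S$ and $W=S'DS$, where $D$ is diagonal with nonzero entries $d_1\ge\dots\ge d_r$ in the first $r$ positions. We center and partition the canonical target as

$$\beta=S(\alpha-a_-)=\begin{bmatrix}\theta\\ u\end{bmatrix}\sim N(0,I),\qquad \theta\in\mathbb R^r,\quad u\in\mathbb R^q .$$

Only $\theta$ enters the loss. By Theorems 1 and 2 of that paper, the first-best loss at any sufficiently large capacity $\kappa$ is

$$\mathcal L(\kappa)=r\,(d_1\cdots d_r)^{1/r}e^{-2\kappa/r}. \tag{1}$$

**Definition 1:** A *menu* is a collection of series $x_j=z_j'\beta$, $j=1,\dots,N$. It is *regular* if the $z_j$ span $\mathbb R^n$, no two of them are proportional, and any $q$ of the series together with $\theta$ determine $\beta$. We write $\ell=N-q$, so that $\ell\ge r$.

Regularity is what we mean by general position. It holds on an open set of full measure, and we assume it throughout.

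**Definition 2:** A *separate representation* is a collection of signals $s=(s_1,\dots,s_N)$, with values in standard Borel spaces, that are independent given $\beta$, and such that the conditional law of $s_j$ depends on $\beta$ only through $x_j$. It uses capacity $I(\beta;s)$ and leads to the action $a_+=E[\alpha\mid s]$. It is *Gaussian* if each $s_j$ is $x_j$ plus independent Gaussian noise, with infinite variance allowed.

The independence assumption is the case in which the series are the $n$ fundamental shocks. A larger menu can be read as the same assumption applied to $N$ shocks that have an exact $n$-factor structure.

**Definition 3:** Let $K(\kappa)$ be the infimum of capacity over separate representations with loss at most $\mathcal L(\kappa)$, and let $K_G(\kappa)$ be the infimum over Gaussian ones. The lower and upper *capacity multiples* are

$$\underline\mu=\liminf_{\kappa\to\infty}\frac{K(\kappa)}{\kappa},\qquad \overline\mu=\limsup_{\kappa\to\infty}\frac{K(\kappa)}{\kappa}.$$

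It is convenient to work with $\mathrm{mse}=E|\theta-E[\theta\mid s]|^2$. The loss lies between $d_r\,\mathrm{mse}$ and $d_1\,\mathrm{mse}$.

## 3 Solution

We start with a lower bound. It is stated for a general Gaussian prior because we will later need to vary the prior.

**Lemma 1:** Let $\beta\sim N(\xi,\Sigma)$ with $\Sigma$ positive definite. There is a constant $C$, depending only on the menu and $\Sigma$, such that every separate representation satisfies

$$I(\beta;s)\ge \frac N\ell\left(-\frac r2\ln \mathrm{mse}-C\right).$$

In particular, $K(\kappa)\ge N\kappa/\ell-O(1)$.

The reason is that any $q$ series leave the agent uncertain about every direction of $\theta$. The other $\ell$ signals must then supply about $\kappa$ nats between them, whichever $q$ series were set aside.

### 3.1 Gaussian representations

**Theorem 1:** For every regular menu, $K_G(\kappa)=(n/r)\kappa+O(1)$.

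An agent with Gaussian signals can learn $\theta$ precisely only by learning all of $\beta$ precisely. When $N=n$ the coefficients in Lemma 1 and Theorem 1 coincide. Under the independence assumption itself, Gaussian signals are therefore within a constant number of nats of optimal, whatever the correlation of the shocks. When $N>n$ there is a gap, since $N/(N-q)<n/r$.

### 3.2 Solution to the separate attention problem

By regularity, we can write

$$x_j=\sum_{k=1}^q b_{jk}x_k+\tau_j'\theta,\qquad j=q+1,\dots,N. \tag{2}$$

Every $b_{jk}$ is nonzero, and the $\tau_j$ span $\mathbb R^r$. The units of a series are immaterial, so we choose them to make $b_{q+1,k}=1$ for all $k$ and $b_{j1}=1$ for all $j$. Let $\mathbb Z[b]$ be the ring generated by the resulting $b_{jk}$, and let $F\subset\mathbb R$ be its field of fractions. For $\gamma=(\gamma_{q+1},\dots,\gamma_N)\in F^\ell$, put $\tau(\gamma)=\sum_j\gamma_j\tau_j$. Then

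$$\sum_{j>q}\gamma_j\Big(x_j-\sum_{k\le q}b_{jk}x_k\Big)=\tau(\gamma)'\theta \tag{3}$$

is a combination of the series from which $u$ has cancelled.

**Definition 4:** A regular menu is *resonant* if, for some $k\ge1$, there are linearly independent vectors $\gamma^1,\dots,\gamma^k\in F^\ell$ such that $\tau(\gamma^1),\dots,\tau(\gamma^k)$ span a real subspace of dimension $\rho$ with

$$\frac{\rho}{r}<\frac{k}{\ell}.$$

In words, some share of the combinations (3) covers less than the same share of the agent's target. When $r=1$, a menu is resonant exactly when the numbers $\tau_j$ are linearly dependent over $F$.

**Theorem 2:** Consider a regular menu.

a. If it is not resonant, then $\underline\mu=\overline\mu=N/(N-q)$.

b. If it is resonant, then $N/(N-q)<\underline\mu\le\overline\mu\le n/r$.

It follows that resonance does not depend on the order in which the series are listed.

**Corollary 1:** For Lebesgue almost every menu, $K(\kappa)/\kappa\to N/(N-q)$. If $N>n$, then $\underline\mu>N/(N-q)$ on a dense set, which includes every regular menu with rational vectors $z_j$.

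**Corollary 2:** Let $\mathcal O(\lambda)$ be the infimum of the loss plus $2\lambda I(\beta;s)$ over all signals, and let $\mathcal O_{sep}(\lambda)$ be the infimum over separate representations. For a regular menu that is not resonant, $\mathcal O_{sep}(\lambda)/\mathcal O(\lambda)\to N/(N-q)$ as $\lambda\to0$.

Part (a) of the theorem is proved by the construction in Section 4. We first explain part (b), which has to exclude signals of every form.

### 3.3 The cost of resonance

We show that signals that nearly attain the bound behave as if each series were observed modulo one common additive group, and that this group is nearly closed under multiplication by the $b_{jk}$. A resonance then forces the signals to repeat one another. We never construct the group, and work instead with entropies.

**Definition 5:** Let $\varepsilon\ge0$. A sequence of separate representations, indexed by values $\kappa\to\infty$, is *$\varepsilon$-tight* for the prior $N(\xi,\Sigma)$ if, under that prior,

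$$\ln\mathrm{mse}\le-2\kappa/r+o(\kappa),\qquad I(\beta;s)\le (N/\ell+\varepsilon)\kappa+o(\kappa).$$

Here $\Sigma$ is fixed and positive definite, while $\xi$ may depend on $\kappa$.

We write $X\lesssim Y$ if $X\le Y+C\varepsilon\kappa+o(\kappa)$ with $C$ depending only on $N$, and $X\approx Y$ if this holds in both directions. We also set $\bar\kappa=\kappa/\ell$.

**Lemma 2:** An $\varepsilon$-tight sequence satisfies the following.

a. $I(x_j;s_j)\approx\bar\kappa$ for each $j$, and $I(\beta;s)\approx N\bar\kappa$.

b. $I(J\theta;s)\lesssim \mathrm{rk}(J)\,\kappa/r$ for each fixed matrix $J$.

c. Suppose that $c'x$ is a function of $\theta$ alone and that $c$ has at most $q+1$ nonzero entries, including $c_i$ and $c_j$ with $i\ne j$. Then $I(x_i;\,c_ix_i+c_jx_j\mid s_i,s_j)\lesssim0$.

Part (c) is useful when $x_i$ and $x_j$ are independent. The next lemma allows us to arrange this for each pair in turn without changing the marginal laws.

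**Lemma 3:** Let $\varepsilon=\underline\mu-N/\ell$, and let $\Sigma_1,\dots,\Sigma_m$ be positive definite matrices. There are $\eta>0$, a sequence of separate representations and a sequence of means $\xi$ such that the representations are $4m\varepsilon$-tight for each of the priors $N(\xi,\eta\Sigma_i)$.

A *labelled variable* $\mathbf X=(X,\sigma_X)$ is a real random variable with finite variance together with a signal about it. We write $g\mathbf X=(gX,\sigma_X)$. If the differential entropy $h(Y\mid\sigma_Y)$ is finite, we take independent copies of $\mathbf X$ and $\mathbf Y$ and define

$$\delta(\mathbf X\,\|\,\mathbf Y)=I(X;X+Y\mid\sigma_X,\sigma_Y)=h(X+Y\mid\sigma_X,\sigma_Y)-h(Y\mid\sigma_Y).$$

This is small when the residual uncertainty about $Y$ hides the residual uncertainty about $X$. The following rules belong to the entropy calculus of Tao (2010), Kontoyiannis and Madiman (2014) and Green et al. (2025). We include their proofs.

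**Lemma 4:** Fix $\mathbf Y$ and write $\nu(g)=\delta(g\mathbf Y\,\|\,\mathbf Y)$.

a. $\delta$ is unchanged when both arguments are multiplied by the same nonzero number, and $\delta(\mathbf X\|\mathbf Z)\le\delta(\mathbf X\|\mathbf Y)+\delta(\mathbf Y\|\mathbf Z)$.

b. $\nu(gg')\le\nu(g)+\nu(g')$ and $\nu(g+g')\le\nu(g)+\nu(g')+\nu(1)$.

c. For independent copies $Y_1,\dots,Y_N$ with labels collected in $\sigma$, and $g\in\mathbb R^N$ nonzero, $h(\sum_jg_jY_j\mid\sigma)\le h(Y\mid\sigma_Y)+\sum_j\nu(g_j)$.

Together, these lemmas yield a quantitative form of Theorem 2(b).

**Lemma 5:** Let $N>n$. There are finite constants $C(g)$, $g\in\mathbb Z[b]$, with the following property. If $G$ is a $k\times N$ matrix of rank $k$ with entries in $\mathbb Z[b]$, and $Gx=J\theta$ with $\mathrm{rk}(J)=\rho$, then

$$\frac k\ell-\frac\rho r\le\Big(\underline\mu-\frac N\ell\Big)\sum_{i,j}C(G_{ij}).$$

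For integer $g$ we can take $C(g)=C_N\ln(2+|g|)$, where $C_N$ depends only on $N$.

## 4 Representations

We now construct representations that approach the bound. For a positive integer $M$, the *phase* of a real number $y$ is $\lfloor My\rfloor\bmod M$. It records the fractional part of $y$ to precision $1/M$, and it costs at most $\ln M$ nats. We write $\|y\|$ for the distance from $y$ to the nearest integer.

Let $\Gamma_L$ be the additive group generated by the monomials of degree at most $L$ in the $b_{jk}$. It is finitely generated and torsion free, so it has a basis $g_1,\dots,g_{m_L}$. Let $g_1^+,\dots,g^+_{m_{L+1}}$ be a basis of $\Gamma_{L+1}$.

**Definition 6:** The *periodic representation* with frequencies $\omega_1,\dots,\omega_T$ records, for each $j>q$, the phases of all $\omega_tg_ix_j$, and for each $k\le q$, the phases of all $\omega_tg_i^+x_k$.

This is a separate representation. Since $b_{jk}g_i\in\Gamma_{L+1}$, equation (2) expresses each $\omega_tg_i\tau_j'\theta$ as an integer combination of the numbers whose phases are recorded. Let $B$ be the largest sum of absolute coefficients in these combinations; it depends on the bases but not on the frequencies. If $M=4BQ$ for an integer $Q$, then two states that produce the same signals have values of $\theta$ whose difference $\Delta$ satisfies

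$$\|\omega_tg_i\tau_j'\Delta\|\le\frac1{4Q}\qquad\text{for all }t,\ i\text{ and }j>q. \tag{4}$$

The shocks $u$ have disappeared from this condition. It remains to choose few frequencies that nonetheless force $\Delta$ to be small.

**Lemma 6:** Let $v_1,\dots,v_p\in\mathbb R^r$ and let $Q>12^r$ be an integer. Let $\mathcal K$ be the set of $\mathbf k\in\mathbb Z^p$ with all $|k_i|<Q$, and put $v(\mathbf k)=\sum_ik_iv_i$. Suppose that

$$\#\{\mathbf k\in\mathcal K: v(\mathbf k)\in\mathcal V\}\le(2Q)^{pc/r}\quad\text{for every subspace }\mathcal V\text{ of dimension }c<r. \tag{5}$$

Then there is a constant $C$ such that, for every $R\ge2$, there are

$$T\le\frac{r\ln R}{p\ln(Q/12^r)}+C$$

frequencies with the following property: if $|\Delta|\le R$ and $\|\omega_tv_i'\Delta\|\le1/(4Q)$ for all $t$ and $i$, then $|\Delta|\le C$.

**Lemma 7:** If the $p=\ell m_L$ vectors $g_i\tau_j$ satisfy (5) for an integer $Q>12^r$, then

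$$\overline\mu\le\frac{\ell m_L+qm_{L+1}}{\ell m_L}\cdot\frac{\ln(4BQ)}{\ln(Q/12^r)} .$$

A menu that is not resonant satisfies (5) for all $L$ and $Q$. No assumption is needed about how well the loadings can be approximated by rational numbers.

## 5 Applications

### 5.1 Price setting

A firm tracks a profit-maximizing price $p^*$ that is a linear combination of two shocks, as in Section 5.1 of Fulton (2017). Here $n=2$ and $r=q=1$, so that $F=\mathbb Q$ and (2) becomes $x_j=x_1+\tau_j\theta$. The multiple is $N/(N-1)$ exactly when $\tau_2,\dots,\tau_N$ are linearly independent over the rationals. In every other case we can determine the order of the shortfall.

**Theorem 3:** Consider a regular, resonant menu with $n=2$ and $r=1$. Let $H$ be the smallest value of $\max_j|\gamma_j|$ over nonzero integer vectors with $\sum_j\gamma_j\tau_j=0$. There are constants $c,C>0$, depending only on $N$, such that

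$$\frac{N}{N-1}+\frac{c}{\ln(2H)}\le\underline\mu\le\overline\mu\le\frac N{N-1}+\frac C{\ln(2H)} .$$

### 5.2 Price setting with three series

Let $p^*=\alpha_1+w\alpha_2$ with $w>0$ and mean-zero shocks. Suppose that the firm may attend separately to $\alpha_1$, to $\alpha_2$ and to $\alpha_1-\alpha_2$. This menu is regular, and in normalized units it is

$$x_1=\alpha_1,\qquad x_2=-w\alpha_2=x_1-p^*,\qquad x_3=\frac{w(\alpha_1-\alpha_2)}{1+w}=x_1-\frac{p^*}{1+w}.$$

With Gaussian signals the multiple is $2$, just as it is without the third series. With arbitrary signals, Theorem 2 gives a multiple of $3/2$ for every irrational $w$. If $w=w_1/w_2$ in lowest terms, Theorem 3 applies with $H=w_1+w_2$. At the simplest rational weight we can find the multiple exactly.

**Theorem 4:** In this problem, let the two shocks be independent and let $w=1$. Then $K(\kappa)=2\kappa+O(\ln\kappa)$.

Both endpoints of the range in Theorem 2 therefore occur, at weights that are arbitrarily close together.

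#### 5.2.1 Illustration: a vernier

When $w=\sqrt2$, one phase per series is enough. Let the firm record $s_j=\lfloor x_j/\zeta\rfloor\bmod M$, and put $\phi=1/(1+w)=\sqrt2-1$.

Suppose that two states give the same signals and that their optimal prices differ by $t\zeta$. Comparing $s_1$ with $s_2$ shows that $t$ is within $2$ of a multiple $Mk$. Comparing $s_1$ with $s_3$ shows that $\phi t$ is within $2$ of a multiple $Mk'$. Hence $|\phi k-k'|<3/M$. Since $|\phi k-k'|\ge1/(4|k|)$ for $k\neq0$, either $k=0$ or $|k|>M/12$.

The two prices therefore differ by less than $2\zeta$ or by more than $(M^2/12-2)\zeta$. Take $\zeta$ to be a small multiple of $e^{-\kappa}$ and $M$ a large multiple of $(\kappa/\zeta)^{1/2}$. The prior then makes the second possibility negligible, and the firm attains $\mathcal L(\kappa)$ with capacity at most $3\ln M=\tfrac32\kappa+O(\ln\kappa)$.

## 6 Conclusion

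At high capacity, the independence assumption as usually imposed combines two restrictions: that series be attended to separately, and that the resulting signals be Gaussian. With as many series as shocks, the second restriction costs only a bounded number of nats. With many more series in general position, it typically accounts for nearly all of the additional capacity required. The exceptions to the formula $N/(N-q)$ are exactly the resonant menus.

These results concern the high-capacity limit and series without measurement error. We do not claim that periodic signals are better at the small capacities used in calibrations. For resonant menus other than that of Theorem 4, we have bounded the multiple but have not found its value or shown that $K(\kappa)/\kappa$ converges.

## 7 Appendices

### 7.1 Appendix A: Proofs

We consider only representations that use finite capacity. Together with finite variances, this makes the differential entropies below finite. For a set $A$ of indices, write $f(A)=I(\beta;s_A)=I(x_A;s_A)$, and let $f_k$ be the average of $f(A)$ over sets of size $k$.

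#### 7.1.1 Proof of Lemma 1

Let $\vartheta$ be an orthogonal projection of $\theta$ onto $k\geq 1$ dimensions, and let $y$ be a linear function of $\beta$ given which $\vartheta$ has nonsingular covariance. The Gaussian entropy bound gives $h(\vartheta\mid s,y)\le\frac k2\ln(2\pi e\,\mathrm{mse}/k)$. Therefore

$$I(\vartheta;s\mid y)\ge-\tfrac k2\ln\mathrm{mse}-C, \tag{6}$$

where $C$ does not depend on $s$ or $\xi$. By regularity, this applies to $\vartheta=\theta$ and $y=x_A$ whenever $|A|=q$. Hence

$$f_N=I(x_A;s)+I(\beta;s\mid x_A)\ge f(A)-\tfrac r2\ln\mathrm{mse}-C. \tag{7}$$

Because the signals are conditionally independent, $f(A\cup\{j\})-f(A)=I(\beta;s_j)-I(s_A;s_j)$ for $j\notin A$. This is nonincreasing in $A$. Averaging over orderings of the series shows that $f_k$ is concave in $k$, so that $f_q\ge(q/N)f_N$. Averaging (7) over $A$ now gives the first claim. The second follows from (1). ∎

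#### 7.1.2 Proof of Theorem 1

Let $\psi_j\ge0$ be the noise precisions. The posterior precision of $\beta$ is $\Omega=I+\sum_j\psi_jz_jz_j'$, and the capacity used is $\frac12\ln|\Omega|$. Setting every $\psi_j$ to a large constant times $e^{2\kappa/r}$ gives the upper bound.

For the lower bound, consider any set $A$ whose vectors $z_j$ do not span $\mathbb R^n$. There is a unit vector $v_A$ orthogonal to them whose $\theta$-component $y_A$ is nonzero. Indeed, if $|A|\ge q$, regularity shows that any orthogonal unit vector will do. If $|A|<q$, first enlarge $A$ to a set of size $q$. Fix one such vector for each $A$.

Now let $A=\{j:\psi_j\ge ce^{2\kappa/r}\}$, and suppose that its vectors do not span. Regarding $y_A$ as a vector in $\mathbb R^n$, the Cauchy–Schwarz inequality gives

$$|y_A|^4=(y_A'v_A)^2\le(y_A'\Omega^{-1}y_A)(v_A'\Omega v_A)\le|y_A|^2\,\mathrm{mse}\,\Big(1+ce^{2\kappa/r}\sum_j|z_j|^2\Big).$$

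For a small enough constant $c$ and all large $\kappa$, this contradicts $\mathrm{mse}\le\mathcal L(\kappa)/d_r$. The vectors in $A$ therefore span, and $|\Omega|$ is at least a positive constant times $e^{2n\kappa/r}$. ∎

#### 7.1.3 Proof of Theorem 2

We use Lemmas 5 and 7, whose proofs do not rely on this theorem. Lemma 1 and Theorem 1 give $N/\ell\le\underline\mu\le\overline\mu\le n/r$.

*Part (a).* Let $\mathcal V\subset\mathbb R^r$ have dimension $c$. The set $U=\{\gamma\in F^\ell:\tau(\gamma)\in\mathcal V\}$ is a vector space over $F$. Applying Definition 4 to a basis of $U$ shows that $k=\dim_FU\le\ell c/r$.

For the vectors $g_i\tau_j$, the map from $\mathbf k\in\mathcal K$ to $\gamma$ given by $\gamma_j=\sum_ik_{ij}g_i$ is injective, and $v(\mathbf k)=\tau(\gamma)$. The elements of $U$ are determined by some fixed $k$ of their coordinates, and each coordinate takes at most $(2Q)^{m_L}$ values as $\mathbf k$ ranges over $\mathcal K$. Thus (5) holds for all $L$ and $Q$.

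Letting $Q\to\infty$ in Lemma 7 gives $\overline\mu\le1+(q/\ell)\,m_{L+1}/m_L$. Since $m_L\ge1$ is nondecreasing and grows at most polynomially, $\liminf m_{L+1}/m_L=1$. Hence $\overline\mu\le N/\ell$.

*Part (b).* Take $\gamma^1,\dots,\gamma^k$ as in Definition 4. Clearing denominators, we may assume that their entries lie in $\mathbb Z[b]$. They are also independent over $\mathbb R$, since they have a nonzero $k\times k$ minor.

If $N=n$, then $\ell=r$ and the $\tau_j$ form a basis. This would give $\rho=k$, contrary to resonance, so $N>n$. Let $G$ have as its rows the coefficient vectors on the left side of (3). It has rank $k$ and entries in $\mathbb Z[b]$, and $Gx=J\theta$ with $\mathrm{rk}(J)=\rho$. The left side of the inequality in Lemma 5 is positive, and so $\underline\mu>N/\ell$. ∎

#### 7.1.4 Proof of the Corollaries to Theorem 2

For Corollary 1, fix the loadings on $u$ so that any $q$ of them are independent. This fixes the normalization, the $b_{jk}$ and the countable field $F$. The array $(\tau_j)$ is a surjective linear function of the loadings on $\theta$. For any independent $\gamma^1,\dots,\gamma^k\in F^\ell$, we therefore have $\rho=\min\{k,r\}$ for almost all such loadings, and $\min\{k,r\}\ge kr/\ell$. There are countably many choices of the $\gamma^i$, so Fubini's theorem gives the first claim.

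If the $z_j$ are rational, then so are the $\tau_j$. When $N>n$ we have $\ell>r$, so $\tau(\gamma)=0$ for some nonzero rational $\gamma$. This is a resonance with $k=1$ and $\rho=0$.

For Corollary 2, equation (1) gives $\mathcal O(\lambda)=r\lambda\ln(1/\lambda)+O(\lambda)$. Using Lemma 1 and minimizing over $\mathrm{mse}$ gives $\mathcal O_{sep}(\lambda)\ge(N/\ell)\,r\lambda\ln(1/\lambda)-O(\lambda)$. Theorem 2(a), applied at $\kappa=\frac r2\ln(1/\lambda)$, gives the matching upper bound. ∎

#### 7.1.5 Proof of Lemma 2

*Part (a).* Tightness and Lemma 1 give $f_N\approx N\bar\kappa$. By (7), $f(A)\lesssim q\bar\kappa$ whenever $|A|=q$. The average of these values is at least $(q/N)f_N$, so each satisfies $f(A)\approx q\bar\kappa$.

Concavity gives

$$(N-1)f_q\ge(N-q)f_1+(q-1)f_N,$$

and hence $f_1\lesssim\bar\kappa$. Thus $\sum_jf(\{j\})\lesssim f_N$. Since $f$ is subadditive, $f_N\le f(A)+\sum_{j\notin A}f(\{j\})$, and it follows that $f(A)\approx\sum_{j\in A}f(\{j\})$ for every $A$.

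Comparing two sets of size $q$ that differ in one element shows that $f(\{i\})\approx f(\{j\})$. We conclude that $f(A)\approx|A|\bar\kappa$ for every $A$.

*Part (b).* If $|A|\le q$, regularity makes $I(x_A;\theta)$ a finite constant. Therefore

$$I(x_A;s\mid\theta)\ge f(A)-I(x_A;\theta)\gtrsim|A|\bar\kappa. \tag{8}$$

Taking $|A|=q$ gives $I(\theta;s)=f_N-I(\beta;s\mid\theta)\lesssim\kappa$. Applying (6) to the projection of $\theta$ on the null space of $J$ gives $I(\theta;s\mid J\theta)\gtrsim(r-\mathrm{rk}\,J)\kappa/r$. Subtracting proves the claim. The case $J=0$ of the last inequality also shows that $I(\beta;s\mid\theta)\lesssim q\bar\kappa$.

*Part (c).* Choose a set $A$ of size $q-1$ that excludes $i$ and $j$ and contains the other indices at which $c$ is nonzero. By (8),

$$I(x_i;s\mid\theta,x_A)\le I(\beta;s\mid\theta)-I(x_A;s\mid\theta)\lesssim\bar\kappa .$$

Since $h(x_i\mid\theta,x_A)$ is a finite constant, $h(x_i\mid s,\theta,x_A)\gtrsim-\bar\kappa$. By part (a), $h(x_i\mid s_i)\approx-\bar\kappa$. Finally, $c_ix_i+c_jx_j$ is a function of $(\theta,x_A)$, so

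$$I(x_i;c_ix_i+c_jx_j\mid s_i,s_j)\le h(x_i\mid s_i)-h(x_i\mid s,\theta,x_A)\lesssim0.\qquad∎$$

#### 7.1.6 Proof of Lemma 3

Under the original prior, take a sequence of representations with loss at most $\mathcal L(\kappa)$ and capacity $(N/\ell+\varepsilon)\kappa+o(\kappa)$. Choose $\eta$ so small that each $I-\eta\Sigma_i$ is positive definite and each $N(0,I-\eta\Sigma_i)$ is within total variation distance $1/(4m)$ of $N(0,I)$.

Fix $i$. Let $I_\xi$ and $\mathrm{mse}_\xi$ be the capacity and mean square error of the same signal rules under the prior $N(\xi,\eta\Sigma_i)$, and let $y_\xi=e^{2\kappa/r}\mathrm{mse}_\xi$. By Lemma 1, and because $y-\frac{Nr}{2\ell}\ln y$ is bounded below, there is a constant $C$ such that

$$\Phi_i(\xi)=I_\xi+y_\xi-N\kappa/\ell+C\ge1\qquad\text{for all }\xi .$$

Drawing $\xi\sim N(0,I-\eta\Sigma_i)$ and then $\beta\sim N(\xi,\eta\Sigma_i)$ reproduces the original prior. The signals depend on $\xi$ only through $\beta$, so $E[I_\xi]=I(\beta;s\mid\xi)\le I(\beta;s)$. Also $E[\mathrm{mse}_\xi]\le\mathrm{mse}=O(e^{-2\kappa/r})$. Thus $E[\Phi_i]\le\varepsilon\kappa+o(\kappa)$.

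By Markov's inequality, $\Phi_i$ exceeds $4mE[\Phi_i]$ with probability at most $1/(4m)$. The same event has probability at most $1/(2m)$ under $N(0,I)$, so some $\xi$ avoids all $m$ events. At this $\xi$, and for each $i$,

$$I_\xi+y_\xi\le(N/\ell+4m\varepsilon)\kappa+o(\kappa).$$

This gives the required bound on capacity. It also gives $y_\xi=O(\kappa)$, which is the required bound on mean square error. ∎

#### 7.1.7 Proof of Lemma 4

All variables below are independent, and all entropies and informations are conditional on their labels. We use the fact that adding an independent variable cannot lower entropy.

*Part (a).* Scale invariance is immediate. For the inequality,

$$h(X+Z)-h(Z)\le h(X+Y+Z)-h(Z)=I(X;X+Y+Z)+\delta(\mathbf Y\|\mathbf Z),$$

and $I(X;X+Y+Z)\le I(X;X+Y)$ by data processing.

*Part (b).* The first inequality is trivial if $g'=0$. Otherwise apply part (a) to $gg'\mathbf Y$, $g'\mathbf Y$ and $\mathbf Y$. For the second, take copies $Y,Y_1,Y_2$. Then

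$$\begin{aligned}\nu(g+g')&\le h\big((g+g')Y+Y_1+Y_2\big)-h(Y_1+Y_2)+\nu(1)\\&\le I(Y;\,gY+Y_1,\ g'Y+Y_2)+\nu(1)\le\nu(g)+\nu(g')+\nu(1).\end{aligned}$$

The last step holds because the two observations are independent given $Y$.

*Part (c).* Take a further copy $Y_0$, so that $h(\sum_j g_jY_j)\le h(Y_0+\sum_j g_jY_j)$. Add the terms to $Y_0$ one at a time. By data processing, the $j$-th term raises entropy by at most $\nu(g_j)$. ∎

#### 7.1.8 Proof of Lemma 5

Let $\varepsilon=\underline\mu-N/\ell$. For each pair $i<j$, choose a positive definite $\Sigma_{ij}$ under which $x_i$ and $x_j$ are independent and have the same variances as under the identity covariance. This is possible because $z_i$ and $z_j$ are not proportional. Apply Lemma 3 to these matrices and the identity. Their number depends only on $N$, so the factor $4m$ is absorbed by the notation $\lesssim$.

We work under the prior $N(\xi,\eta I)$, and write $\mathbf X_j=(x_j,s_j)$.

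*Step 1: the signals are nearly invariant under $\mathbb Z[b]$.* Write $\mathbf X\sim\mathbf X'$ if $\delta\lesssim0$ in both directions. By Lemma 4(a), this relation is preserved by scaling and by chains of bounded length.

Under $N(\xi,\eta\Sigma_{ij})$, the pairs $(x_i,s_i)$ and $(x_j,s_j)$ are independent and have the laws of $\mathbf X_i$ and $\mathbf X_j$. Lemma 2(c) therefore says that $c_i\mathbf X_i\sim c_j\mathbf X_j$ for every $c$ to which it applies. It applies to each equation in (2). It also applies to the difference of the equations for $j=q+1$ and $j=q+2$, since $x_1$ cancels from that difference. Hence

$$\mathbf X_j\sim-b_{jk}\mathbf X_k\quad(k\le q<j),\qquad \mathbf X_{q+1}\sim-\mathbf X_{q+2}.$$

Put $\mathbf Y=\mathbf X_{q+1}$. Since $b_{j1}=1$, we have $\mathbf X_j\sim-\mathbf X_1\sim\mathbf Y$ for all $j>q$. In particular, $\mathbf Y\sim\mathbf Y$ and $\mathbf Y\sim-\mathbf X_{q+2}\sim-\mathbf Y$. Since $b_{q+1,k}=1$, we have $\mathbf X_k\sim-\mathbf Y\sim\mathbf Y$ for all $k\le q$. Finally, $b_{jk}\mathbf Y\sim-b_{jk}\mathbf X_k\sim\mathbf X_j\sim\mathbf Y$.

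Thus $\nu(1)$, $\nu(-1)$ and all the $\nu(b_{jk})$ are $\lesssim0$. By Lemma 4(b), each $g\in\mathbb Z[b]$ satisfies

$$\nu(g)\le C(g)\,\varepsilon\kappa+o(\kappa) \tag{9}$$

for some finite $C(g)$. For integers, we have $\nu(2g)\le\nu(g)+3\nu(1)$ and $\nu(g+1)\le\nu(g)+2\nu(1)$. A binary expansion then gives $C(g)=C_N\ln(2+|g|)$.

*Step 2: the signals can be replaced by additive noise.* Let $Y=(Y_1,\dots,Y_N)$ consist of independent copies of $\mathbf Y$, independent of $(\beta,s)$, and let $V=x+Y$. From here on, everything is conditional on the labels of these copies. By Lemma 2(a), $h(Y_j)\approx-\bar\kappa$. By Step 1,

$$I(x;V\mid s)\le\sum_j\big[h(V_j\mid s_j)-h(Y_j)\big]=\sum_j\delta(\mathbf X_j\|\mathbf Y)\lesssim0. \tag{10}$$

In the other direction, the chain rule and separateness of the signals give

$$I(x;s\mid V)\le\sum_jI(x_j;s_j\mid V_j)=\sum_j\big[I(x_j;s_j)+I(x_j;V_j\mid s_j)-I(x_j;V_j)\big].$$

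Within each bracket, the first term is $\approx\bar\kappa$ and the second is $\lesssim0$. The third satisfies $I(x_j;V_j)\ge h(x_j)-h(Y_j)\gtrsim\bar\kappa$. Therefore $I(x;s\mid V)\lesssim0$, and so

$$h(V)-h(Y)=I(x;V)\ge I(x;s)-I(x;s\mid V)\gtrsim N\bar\kappa .$$

It follows that $h(V)\gtrsim0$.

*Step 3: counting the information in $Gx$.* Complete $G$ to an invertible matrix. Since $V$ has bounded covariance, the additional coordinates have entropy bounded above, and so $h(GV)\gtrsim0$. Applying Lemma 4(c) to each row of $G$ gives $h(GY)\lesssim-k\bar\kappa+\sum_{i,j}\nu(G_{ij})$. Hence

$$I(Gx;GV)=h(GV)-h(GY)\gtrsim\frac{k\kappa}{\ell}-\sum_{i,j}\nu(G_{ij}).$$

On the other hand, Lemma 2(b) and (10) give

$$I(Gx;GV)\le I(J\theta;s)+I(x;V\mid s)\lesssim\frac{\rho\kappa}{r}.$$

Combine these two inequalities with (9), divide by $\kappa$ and pass to the limit. Increasing each $C(g)$ by a constant that depends only on $N$ gives the result. ∎

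#### 7.1.9 Proof of Lemma 6

Call $\mathbf k\in\mathcal K$ *slow* at $\Delta$ if $|v(\mathbf k)'\Delta|\le\#\mathcal K$. Let $\mathcal V(\Delta)$ be the span of $v(\mathbf k)$ over the slow $\mathbf k$, and let $c(\Delta)$ be its dimension. There are only finitely many possible spanning sets. Hence $\Delta$ lies within a distance $C_1$ of $\mathcal V(\Delta)^\perp$, where $C_1$ does not depend on $\Delta$. In particular, $c(\Delta)=r$ implies $|\Delta|\le C_1$.

Suppose that $c=c(\Delta)<r$, and draw $\omega$ uniformly from $[-1,1]$. The Fejér kernel

$$\Psi(y)=\sum_{|k|<Q}\Big(1-\frac{|k|}{Q}\Big)e^{2\pi iky}=\frac1Q\Big(\frac{\sin\pi Qy}{\sin\pi y}\Big)^2$$

is nonnegative, and it is at least $Q/3$ when $\|y\|\le1/(2Q)$. Expand the expectation of $\prod_i\Psi(\omega v_i'\Delta)$ as a sum over $\mathcal K$, and use $|E\,e^{2\pi i\omega y}|\le\min\{1,1/|y|\}$. The terms that are not slow contribute at most $1$ in total. By (5), the slow terms contribute at most $(2Q)^{pc/r}$. Markov's inequality gives

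$$\Pr\Big(\|\omega v_i'\Delta\|\le\tfrac1{2Q}\text{ for all }i\Big)\le2\Big(\frac3Q\Big)^p(2Q)^{pc/r}\le\chi^{\,r-c},\qquad\chi=\frac{12^p}{Q^{p/r}}<1 .$$

Fix a cubic grid so fine that rounding to it changes $\Delta$ by at most $1$ and each $v_i'\Delta$ by at most $1/(4Q)$. The grid points with $|\Delta|\le R+1$ and $c(\Delta)=c$ lie within $C_1$ of finitely many subspaces of dimension $r-c$. There are therefore at most $C_2R^{r-c}$ of them, for a constant $C_2\ge1$.

Draw $T$ independent frequencies. The expected number of these points with $c<r$ that satisfy $\|\omega_tv_i'\Delta\|\le1/(2Q)$ for all $t$ and $i$ is at most

$$C_2\sum_{c<r}(R\chi^T)^{r-c}.$$

This is less than one once $R\chi^T<1/(rC_2)$, which holds for some $T\le\ln R/\ln(1/\chi)+O(1)$. Fix frequencies for which there is no such point. Any $\Delta$ as in the statement then rounds to a grid point with $c=r$, and so $|\Delta|\le C_1+1$. ∎

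#### 7.1.10 Proof of Lemma 7

Put $\zeta^2=\mathcal L(\kappa)/(2d_1)$. Apply Lemma 6 with $R=2C\kappa/\zeta$, and multiply the resulting frequencies by $C/\zeta$. Use them in a periodic representation with $M=4BQ$. By (4), any two states with $|\theta|\le\kappa$ that give the same signals have values of $\theta$ within $\zeta$ of each other.

Estimate $\theta$ by any value in the ball of radius $\kappa$ that is consistent with the signals, and by zero if there is none. The conditional expectation does at least as well as this estimate, so the loss is at most

$$d_1\Big(\zeta^2+4E\big[|\theta|^2\,\mathbf 1\{|\theta|>\kappa\}\big]\Big).$$

The Gaussian tail term is $o(\zeta^2)$, so this is at most $\mathcal L(\kappa)$ for large $\kappa$.

The representation consists of $T(\ell m_L+qm_{L+1})$ phases, each costing at most $\ln(4BQ)$ nats. Since $r\ln R=\kappa+O(\ln\kappa)$, the bound on $T$ in Lemma 6 gives the result. ∎

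#### 7.1.11 Proof of Theorem 3

Resonance implies $N>n$. For the lower bound, take a relation $\gamma$ of size $H$ and apply Lemma 5 to the single row $G=(-\sum_j\gamma_j,\gamma_2,\dots,\gamma_N)$. Here $k=1$, $\rho=0$, and the entries are integers of absolute value at most $NH$.

For the upper bound, note that $\Gamma_L=\mathbb Z$, so that $m_L=m_{L+1}=1$ and $B=2$. By the minimality of $H$, condition (5) holds with $Q=H$. If $H>12$, Lemma 7 gives

$$\overline\mu\le\frac N{N-1}\cdot\frac{\ln(8H)}{\ln(H/12)}.$$

This proves the bound for $H\ge144$. For smaller $H$, use $\overline\mu\le2$ and enlarge $C$. ∎

#### 7.1.12 Proof of Theorem 4

Theorem 1 gives the upper bound. For the lower bound, take a separate representation with loss at most $\mathcal L(\kappa)=Var(p^*)e^{-2\kappa}$. We may assume that it uses capacity at most $3\kappa$.

For $i=1,2$, let $\varphi_i$ be the posterior density of $\alpha_i$ given $s_i$. Put $t_i=U_i\varphi_i(\alpha_i)$, where the $U_i$ are independent and uniform on $[0,1]$. Given $\mathcal T=(s_1,s_2,t_1,t_2)$, the vector $\alpha$ is uniform on $A_1\times A_2$, where $A_i=\{\varphi_i>t_i\}$.

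The additional variables reveal little. We have $E\ln\varphi_i(\alpha_i)=-h(\alpha_i\mid s_i)\le3\kappa+O(1)$. The negative part of $\ln\varphi_i(\alpha_i)$ has bounded mean, because the ratio of prior density to posterior density has mean at most one. Thus $E|\ln t_i|=O(\kappa)$, and the entropy bound for a given absolute moment yields

$$I(\alpha_i;t_i\mid s_i)=h(\ln t_i\mid s_i)-h(\ln U_i)\le\ln\big(2eE|\ln t_i|\big)-1=O(\ln\kappa). \tag{11}$$

Let $\varrho_\pm$ be the convolution of the indicator functions of $A_1$ and $\pm A_2$. Given $\mathcal T$, the variable $\alpha_1\pm\alpha_2$ has density $\varrho_\pm/(|A_1||A_2|)$. Given also that it equals $y$, the shock $\alpha_1$ is uniform on a set of measure $\varrho_\pm(y)$. Plancherel's theorem gives the standard identity $\int\varrho_+^2=\int\varrho_-^2$, and therefore

$$E[\varrho_+(\alpha_1+\alpha_2)]=E[\varrho_-(\alpha_1-\alpha_2)].$$

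A uniform variable on a set of measure $\varrho$ has variance at least $\varrho^2/12$. Moreover, $2\alpha_1=p^*+(\alpha_1-\alpha_2)$, and $s_3$ adds no information once $\alpha_1-\alpha_2$ is known. Hence

$$\tfrac1{12}E[\varrho_-(\alpha_1-\alpha_2)^2]\le E[Var(\alpha_1\mid s_1,s_2,\alpha_1-\alpha_2)]\le\tfrac14\mathcal L(\kappa).$$

By Jensen's inequality,

$$h(\alpha_1\mid p^*,\mathcal T)=E[\ln\varrho_+(p^*)]\le\tfrac12\ln\big(3\mathcal L(\kappa)\big)=-\kappa+O(1).$$

By (11), removing $t_1$ and $t_2$ from the conditioning raises this entropy by at most $O(\ln\kappa)$. Thus $I(\alpha;s\mid p^*)\ge\kappa-O(\ln\kappa)$. The Gaussian entropy bound gives $I(p^*;s)\ge\kappa$, and adding the two completes the proof. ∎

## References

Cadambe, V. R. and S. A. Jafar (2008). Interference alignment and degrees of freedom of the K-user interference channel. *IEEE Transactions on Information Theory 54*(8).

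Cadambe, V. R., S. A. Jafar, H. Maleki, K. Ramchandran, and C. Suh (2013). Asymptotic interference alignment for optimal repair of MDS codes in distributed storage. *IEEE Transactions on Information Theory 59*(5).

Con, R. and I. Tamo (2022). Nonlinear repair of Reed–Solomon codes. *IEEE Transactions on Information Theory 68*. arXiv:2104.01652.

Dimakis, A. G., P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran (2010). Network coding for distributed storage systems. *IEEE Transactions on Information Theory 56*(9).

Etkin, R. H. and E. Ordentlich (2009). The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients. *IEEE Transactions on Information Theory 55*(11).

Fang, W., J. Qiu, S.-T. Xia, and F.-W. Fu (2026). The minimum subpacketization of Reed–Solomon codes with linear repair achieving the cut-set bound. arXiv:2610.37522.

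Fulton, C. (2017). Mechanics of static quadratic Gaussian rational inattention tracking problems. Revised version of Finance and Economics Discussion Series 2017-109, Federal Reserve Board. Numbering refers to the revised version.

Green, B., F. Manners, and T. Tao (2025). Sumsets and entropy revisited. *Random Structures & Algorithms 66*.

Gül, R., D. Stotz, S. A. Jafar, H. Bölcskei, and S. Shamai (2020). Canonical conditions for K/2 degrees of freedom. arXiv:2006.02310.

Kontoyiannis, I. and M. Madiman (2014). Sumset and inverse sumset inequalities for differential entropy and mutual information. *IEEE Transactions on Information Theory 60*(8).

Körner, J. and K. Marton (1979). How to encode the modulo-two sum of binary sources. *IEEE Transactions on Information Theory 25*(2).

Kőszegi, B. and F. Matějka (2020). Choice simplification: A theory of mental budgeting and naive diversification. *Quarterly Journal of Economics 135*(2).

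Krithivasan, D. and S. S. Pradhan (2009). Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function. *IEEE Transactions on Information Theory 55*(12).

Li, Y. (2026). Minimum extension degrees for Reed–Solomon codes: Exact values and a quadratic transition. arXiv:2610.34377.

Maćkowiak, B. and M. Wiederholt (2009). Optimal sticky prices under rational inattention. *American Economic Review 99*(3).

Miao, J., J. Wu, and E. R. Young (2022). Multivariate rational inattention. *Econometrica 90*(2).

Motahari, A. S., S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani (2014). Real interference alignment: Exploiting the potential of single antenna systems. *IEEE Transactions on Information Theory 60*(8).

Sims, C. A. (2003). Implications of rational inattention. *Journal of Monetary Economics 50*(3).

Stotz, D. and H. Bölcskei (2016). Characterizing degrees of freedom through additive combinatorics. *IEEE Transactions on Information Theory 62*(11).

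Tao, T. (2010). Sumset and inverse sumset theory for Shannon entropy. *Combinatorics, Probability and Computing 19*(4).

Wu, Y., S. Shamai, and S. Verdú (2015). Information dimension and the degrees of freedom of the interference channel. *IEEE Transactions on Information Theory 61*(1).
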